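# The Number of Breakpoints in the Simple Equal Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the simple equal flow problem, $K$ specified arcs must carry a common flow $\lambda\le U$. With integer capacities and supplies, the optimal cost is a piecewise linear function of $\lambda$ with at most $K^2U$ breakpoints. This estimate underlies the parametric algorithms of Ahuja, Orlin, Sechi and Zuddas. We ask how many breakpoints can really occur when $K$ is large and the costs are arbitrary. The estimate is attained, up to a constant factor, by networks with only $O(K\log 2U)$ arcs of capacity at most $U$. For a water supply model with one reservoir of capacity $V\ge4$ and one equal flow arc in each of $K$ periods, the worst case is $\Theta(K^2U\min\{1,V/\log K\})$. If these arcs draw directly from the reservoir and $V\ge14$, it is $KU(1+(\log K)/V)^{\Theta(V)}$, which is almost linear in $K$ when $V=o(\log K)$. The upper bounds come from a connection with the theory of irregularities of distribution.

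## 1. INTRODUCTION

We consider the *simple equal flow problem* of Ahuja, Orlin, Sechi and Zuddas [1999]. Its data are a directed network $G=(N,A)$ with $m$ arcs, real costs $c$, positive integer capacities $u$, integer supplies $b$, and a set $R$ of $K$ arcs that must all carry the same flow $\lambda$. Put $S=A-R$. Let $u_R$ be the least capacity in $R$ and $c_R$ the total cost of $R$. Let $d(i)$ be the number of arcs of $R$ leaving node $i$ minus the number entering it, and write $d(W)=\sum_{i\in W}d(i)$. For fixed $\lambda\in[0,u_R]$ we have the minimum cost flow problem $P(\lambda)$:

$$z(\lambda)=\min\{cx+c_R\lambda:\ \mathcal Nx=b-\lambda d,\ 0\le x\le u\},\tag{1}$$

where $\mathcal N$ is the incidence matrix of $(N,S)$. The function $z$ is convex and piecewise linear on the interval of feasible $\lambda$. A *breakpoint* is an interior point of this interval where the slope changes.

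Ahuja et al. show that every breakpoint is *$K$-fractional*, that is, a fraction with denominator at most $K$. If $u_R\le U$, there are therefore at most $K^2U$ breakpoints. They use this count to bound the work of two parametric algorithms, which trace the curve piece by piece. We ask how much of this arithmetic bound a network can realize. A path whose $q$th link carries $q\lambda$ can realize all of it, but needs about $K^2$ arcs of capacity $U$. The question is interesting for small networks, and for the multiperiod water networks that motivated the problem.

We model the latter, in the case of one reservoir, as follows. A *reservoir network of capacity $V$* has a node 0, representing the outside world, and disjoint node sets $N_1,\dots,N_K$, one for each period. The set $N_j$ contains a *reservoir* $r_j$ and a *town* $t_j$, and $R$ consists of the arcs $(t_j,0)$. The *storage arcs* from $r_j$ to $r_{j+1}$ have total capacity at most $V$, a positive integer. Every other arc has both ends in one of the sets $N_j\cup\{0\}$. Parallel arcs are allowed, and the network within each period is arbitrary. The network has *direct withdrawal* if $t_j=r_j$ for all $j$. This case includes single-item production planning with bounded inventory and a uniform shift $\lambda$ in demand.

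Earlier lower bounds for parametric flows, such as those of Zadeh [1973] and Carstensen [1983], exploit large numbers. Zadeh's networks give $\Omega(U)$ breakpoints with $K=1$, all of them integers. For the maximum flow objective, Haese, Heller and Krumke [2021] observe that there are only $O(m)$ breakpoints. We know of no earlier study of the factor $K^2$. We prove the following.

1. There are networks with $O(K\log 2U)$ arcs, zero supplies and capacities at most $U$ that have $\Omega(K^2U)$ breakpoints. For unit capacities the worst case is thus $\Theta(m^2)$ (Theorem 1).
2. For reservoir networks with $V\ge4$ and $u_R\le U$, the worst case is $\Theta(K^2U\min\{1,V/\log K\})$ (Theorem 2).
3. With direct withdrawal and $V\ge14$, it is $KU(1+(\log K)/V)^{\Theta(V)}$ (Theorem 3).

The upper bounds hold for every $V\ge1$. We do not treat several reservoirs.

The logarithm arises because, as $\lambda$ grows, extra water is bought in lumps, and a small reservoir forces these lumps to stay evenly spread over the periods. Schmidt [1972] proved that a sequence cannot stay evenly spread to within less than a logarithmic error. Tijdeman and Wagner [1980] and Halász [1981] showed that small errors occur only at exceptional points. Our Lemma 5 adapts Schmidt's oscillation argument, and is a finite counterpart of these results that allows lumps of varying size. Our constructions use the sequence of van der Corput [1935].

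Logarithms are to base 2, and $K$ is assumed to exceed a suitable constant. All implied constants are absolute. We place no bound on the costs.

## 2. BREAKPOINTS OF THE COST CURVE

This section collects the tools used in all three theorems. We repeatedly use the fact that distinct $Q$-fractional numbers are at least $1/Q^2$ apart.

### 2.1 A Necessary Condition

An arc of $S$ is *free* if its flow lies strictly between its bounds. The *components* of a flow are the connected components of the undirected graph on $N$ formed by its free arcs. The first property is the two-tree argument of Ahuja et al.

**Property 1.** *Let $x$ be optimal at a breakpoint $\lambda$. Then $d(T)\lambda$ is an integer for every component $T$ of $x$, and at least two components have $d(T)\ne0$.*

**Proof.** The first claim follows by summing the mass balance constraints over $T$. If $d(T)=0$ for all $T$, then $\mathcal Ny=-d$ has a solution supported on the free arcs. The flows $x\pm\varepsilon y$ then give $z(\lambda+\varepsilon)+z(\lambda-\varepsilon)\le2z(\lambda)$ for small $\varepsilon>0$, which is impossible at a breakpoint. Since $d(N)=0$, there is a second component with $d(T)\neq0$. ♦

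A cycle may traverse arcs backward, at the negative of their cost. We call the costs *generic* if no cycle in $S$ has cost zero. In that case every feasible $P(\lambda)$ has a unique optimum.

**Property 2.** *The costs of any instance can be made generic without losing a breakpoint.*

**Proof.** At a breakpoint $\lambda$ we have $z(\lambda+\varepsilon)+z(\lambda-\varepsilon)>2z(\lambda)$ for some positive $\varepsilon<1/K^2$. This inequality survives every sufficiently small change of costs. The new curve then has a breakpoint within $\varepsilon$ of $\lambda$. That breakpoint is $K$-fractional, so it equals $\lambda$. Generic costs are dense, and there are finitely many breakpoints. ♦

### 2.2 A Sufficient Condition

A *unit arc* has flow range $[0,1]$ or $[-1,0]$. The second kind is an ordinary arc of capacity one, written in the reverse direction.

**Lemma 1.** *Suppose that $S$ consists of unit arcs $a_1,\dots,a_n$.*

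*(a) If $a_i$ has cost $-2^{n-i}$, the lexicographically largest feasible flow is the unique optimum of $P(\lambda)$, for every feasible $\lambda$.*

*(b) Take any costs for which every feasible $P(\lambda)$ has a unique optimum $x(\lambda)$. An interior point $\lambda$ is a breakpoint if some node set $W$ has the following properties: $d(W)\ne0$, the number $d(W)\lambda$ is an integer, and at most one arc of $S$ between $W$ and $N-W$ has noninteger flow in $x(\lambda)$.*

**Proof.** (a) Any augmenting cycle for the lexicographically largest flow decreases the flow on its earliest arc. It therefore has positive cost.

(b) By mass balance, all arcs of $S$ between $W$ and $N-W$ have integer flow, and so are at a bound. If $z$ were linear on $[\lambda-\varepsilon,\lambda+\varepsilon]$, uniqueness would make $x(\lambda)$ the average of $x(\lambda-\varepsilon)$ and $x(\lambda+\varepsilon)$. These arcs would then have the same flow at $\lambda+\varepsilon$ as at $\lambda$. Mass balance would give $d(W)\varepsilon=0$, a contradiction. ♦

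A *bundle* is a family of unit arcs indexed by consecutive integers, including 0. The arcs need not be parallel. Arc $i$ has range $[0,1]$ if $i\ge0$ and $[-1,0]$ if $i<0$. The bundle has *radius* $H$ if its indices are $-H,\dots,H-1$. It is *filled to* $F$ if arc $i$ carries

$$\int_0^F\mathbf 1_{[i,i+1]}(y)\,dy .$$

When the arcs are listed by increasing index, this is the lexicographically largest assignment with total $F$. Only arc $\lfloor F\rfloor$ can have noninteger flow, and we call it the *marked* arc.

### 2.3 Counting Fractional Numbers

We need a standard fact about Farey fractions, and include a short proof.

**Lemma 2.** *For each positive integer $Q$, every open interval of length $16/Q$ contains at least $Q/2$ numbers that are $Q$-fractional.*

**Proof.** Let their reduced denominators be $q_1\le\dots\le q_n$. By Dirichlet's theorem, every real number lies at distance less than $1/(qQ)$ from a reduced fraction with some denominator $q\le Q$. Applying this to the middle part of the interval, of length $14/Q$, gives $\sum 1/q_i\ge7$. The first $i$ fractions are pairwise at least $1/q_i^2$ apart, so $1/q_i\le4/\sqrt{Q(i-1)}$ for $i\ge2$. Hence $7\le1+8\sqrt{n/Q}$, and $n\ge Q/2$. ♦

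### 2.4 The Purchase Bundle

Every construction below has a node 0, towns $t_1,\dots,t_K$, and equal flow arcs $(t_j,0)$ of capacity $U$. We may assume that $K=2^k$. Otherwise we round $K$ down to a power of two and serve each remaining town by its own arc of capacity $U$ from node 0. This only adds a linear function to $z$.

Let $\sigma$ be the permutation of $\{0,\dots,K-1\}$ that reverses the $k$ binary digits. The *purchase bundle* has indices $0,\dots,KU-1$, and its arc $i$ goes from node 0 to the town numbered $1+\sigma(i\bmod K)$. Let $v_j(\lambda)$ be the amount that town $j$ receives when this bundle is filled to $K\lambda$. For $I\subseteq\{1,\dots,K\}$ put

$$\Delta_I(\lambda)=\sum_{j\in I}(v_j(\lambda)-\lambda),\qquad D_j(\lambda)=\Delta_{\{1,\dots,j\}}(\lambda).$$

These functions have period one. A *dyadic block of level $h$* is a set $\{a2^h+1,\dots,(a+1)2^h\}$ with $0\le a<2^{k-h}$. The following are the usual estimates for van der Corput's sequence.

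**Property 3.** *(a) $|\Delta_I(\lambda)|<1$ for every dyadic block $I$.*

*(b) If $\lfloor K\lambda\rfloor\bmod K$ has $\nu$ binary digits equal to one, then $|D_j(\lambda)|\le\nu+1\le k+1$ for all $j$.*

**Proof.** (a) The indices of the arcs entering a block of level $h$ form a residue class modulo $2^{k-h}$. These arcs therefore receive their proportional share of $K\lambda$, with an error less than one.

(b) First let $\lambda=n/K<1$. The set $\{0,\dots,n-1\}$ splits into $\nu$ aligned intervals whose lengths are powers of two. The map $\sigma$ sends each of them onto a residue class, which meets any initial segment in its proportional share, with an error less than one. Raising $\lambda$ by less than $1/K$ adds between 0 and 1 to each of $v_1+\dots+v_j$ and $j\lambda$. ♦

## 3. GENERAL NETWORKS

Suppose that we joined consecutive towns by bundles of parallel arcs. The marked arcs would form a path through all the towns, and Lemma 1(b) would apply to its initial and final segments. However, each bundle would need about $\log K$ arcs. We avoid this cost by letting the path traverse a block of towns forward or backward, according to the amount of flow passing through. The reversals keep the flow inside the block small.

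### 3.1 The Construction

Put $H_h=8h^2$. For $h=1,\dots,k$, choose $\theta_h$ independently and uniformly from $\{0,\dots,H_h-1\}$. An integer $i$ is *straight* at level $h$ if $\lfloor(i-\theta_h)/H_h\rfloor$ is even, and *crossed* otherwise.

For each dyadic block $I$ we build a *module* with ports $\alpha_I$ and $\beta_I$. At level 0 the module is a single town, which serves as both ports. Now let $I$ have level $h\ge1$ and halves $I'$ and $I''$. Its module consists of the modules of $I'$ and $I''$, two new nodes $\alpha_I$ and $\beta_I$, and three bundles of radius $H_{h+1}+3$:

- In the *entry bundle*, straight arcs go from $\alpha_I$ to $\alpha_{I'}$, and crossed arcs from $\alpha_I$ to $\beta_{I''}$.
- In the *exit bundle*, straight arcs go from $\beta_{I''}$ to $\beta_I$, and crossed arcs from $\alpha_{I'}$ to $\beta_I$.
- In the *middle bundle*, all arcs go from $\beta_{I'}$ to $\alpha_{I''}$.

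The network consists of the module of level $k$, the purchase bundle and the equal flow arcs. All supplies are zero. The modules contain $\sum_h6(H_{h+1}+3)K/2^h=O(K)$ arcs in total.

### 3.2 Obtaining the Optimal Flow

Fix $\lambda\in[0,U]$ and fill the purchase bundle to $K\lambda$. Working downward, we define an amount $F_I$ that enters each module at $\alpha_I$, while $F_I+\Delta_I$ leaves at $\beta_I$. At level $k$ we have $F_I=\Delta_I=0$.

Given $F=F_I$ and $\Delta=\Delta_I$ at level $h\geq1$, fill the entry bundle to $F$ and the exit bundle to $F+\Delta$. Let $\varphi(y)$ be the total flow on the straight arcs of a bundle filled to $y$. The two bundles deliver the net amount

$$F_{I'}=\varphi(F)+\varphi(F+\Delta)-(F+\Delta)\tag{2}$$

to $\alpha_{I'}$. Fill the middle bundle to $F_{I''}=F_{I'}+\Delta_{I'}$. The net amount removed at $\beta_{I''}$ is $\varphi(F+\Delta)-F+\varphi(F)=F_{I''}+\Delta_{I''}$, as required.

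The function $2\varphi(y)-y$ is the integral of a function that alternates between $1$ and $-1$ in runs of length $H_h$. Its absolute value is thus at most $H_h$. By (2) and Property 3(a),

$$|F_{I'}|\le H_h+\tfrac12,\qquad |F_{I''}|\le H_h+\tfrac32 .$$

Every bundle total is therefore smaller in absolute value than the radius, and we have a feasible flow $x(\lambda)$.

List the purchase bundle first. Then list the other bundles by decreasing level, taking entry, exit and middle in that order within a module. The total on each bundle is forced by the flows on earlier bundles. To see this, use mass balance at node 0, at $\alpha_I$, at $\beta_I$, and over the module of $I'$, respectively. Hence $x(\lambda)$ is lexicographically largest, and Lemma 1(a) makes it the unique optimum.

### 3.3 Locating the Breakpoints

By induction, the marked arcs within a module form a spanning tree of it. We call the tree path from $\alpha_I$ to $\beta_I$ the *spine*. A *$q$-arc* is an arc of the spine whose deletion leaves exactly $q$ towns on the side of $\alpha_I$.

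**Lemma 3.** *Fix $\lambda$, a block $I$ of level $h\geq1$, an integer $q$ with $0<q<2^h$, and $\theta_{h+1},\dots,\theta_k$. The probability that the module of $I$ has no $q$-arc is at most $\sum_{g\le h}1/H_g$.*

**Proof.** The fixed data determine the indices $\lfloor F_I\rfloor$ and $\lfloor F_I+\Delta_I\rfloor$ of the marked entry and exit arcs. These indices differ by at most one. So one is straight and the other crossed with probability at most $1/H_h$.

Fix any $\theta_h$ for which this does not happen. The spine of $I$ then traverses the spines of both halves, one after the other, joined by the marked middle arc. If $q=2^{h-1}$, that arc is a $q$-arc. This settles the case $h=1$. Otherwise it suffices to find a $q'$-arc in one of the halves, where $0<q'<2^{h-1}$. Both the half and $q'$ are determined by the data fixed so far, so induction applies. ♦

Let $\lambda\in(0,U)$ have denominator $q\le K/2$. Since $2\sum_h1/H_h<1/2$, with probability at least $1/2$ the top module has both a $q$-arc and a $(K-q)$-arc. If $q=K/2$, we take these to be the same arc. They cut off, at opposite ends of the spine, two disjoint node sets containing $q$ towns each. At most one purchase arc has noninteger flow, so one of these sets is entered by no such arc. That set satisfies Lemma 1(b).

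Consequently, for some choice of the $\theta_h$, at least half of all the $(K/2)$-fractional numbers in $(0,U)$ are breakpoints. By Lemma 2, this gives $\Omega(K^2U)$ breakpoints.

### 3.4 Reducing the Number of Arcs

It remains to compress the $KU$ purchase arcs. We may assume that $U$ is a power of two. Change the cost of purchase arc $i$ to $Ci$, where $C$ exceeds the sum of the absolute costs in the modules. An augmenting cycle through node 0 moves flow from one purchase arc to another with a larger index, and so has positive cost. Thus $x(\lambda)$ is still the unique optimum, and the breakpoints found above remain.

The $U$ arcs entering a town now have costs in arithmetic progression. We replace them by a counting network in the manner of Zadeh [1973] and Disser and Skutella [2018].

Suppose that an acyclic network from $s'$ to $t'$ has capacity $L$ and cost function $f$, with slope $i$ on $(i,i+1)$ for $0\le i<L$. For $L=1$, a single arc of cost zero will do. Add arcs $(s,s')$ and $(t',t)$ of cost zero, and arcs $(s,t')$ and $(s',t)$ of cost $L-\frac12$, all of capacity $L$. Sending $y$ units from $s$ to $t$, of which $y'$ use the old network, costs

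$$f(y')+(L-\tfrac12)(y-y'),\qquad 0\le y'\le\min\{y,2L-y\}.$$

The largest $y'$ is best. The new cost function therefore has slope $i$ on $(i,i+1)$ for $0\le i<2L$.

After $\log U$ such steps, we scale the costs and add one arc in series. This reproduces the cost function of the $U$ parallel arcs, so $z$ is unchanged. We have proved the following.

**Theorem 1.** *For all large $K$ and all integers $U\geq1$, there is an instance with $K$ equal flow arcs, $O(K\log 2U)$ arcs in all, zero supplies and capacities at most $U$ that has $\Omega(K^2U)$ breakpoints. In particular, the largest number of breakpoints in a network with $m$ arcs of unit capacity is $\Theta(m^2)$.*

If $c_R$ is sufficiently negative, $z$ is decreasing. Both parametric algorithms of Ahuja et al. then pass every breakpoint, and so need $\Omega(K^2U)$ iterations on these networks.

## 4. RESERVOIR NETWORKS

We now turn to reservoir networks. For the upper bounds we assume generic costs, as Property 2 allows.

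### 4.1 Structure of the Optimal Flow

In the optimal flow $x(\lambda)$, let $s_j(\lambda)$ be the total flow from $r_j$ to $r_{j+1}$, with $s_0=s_K=0$. Let $w_j(\lambda)$ be the total supply of $N_j$ plus the net flow from node 0 into $N_j$ on arcs of $S$. Then

$$s_j(\lambda)-s_{j-1}(\lambda)=w_j(\lambda)-\lambda,\qquad 0\le s_j(\lambda)\le V.\tag{3}$$

Part (a) of the next lemma is a monotonicity result of the kind studied by Granot and Veinott [1985].

**Lemma 4.** *(a) Each $w_j$ is nondecreasing.*

*(b) Let $\lambda$ be a breakpoint with reduced denominator $q\ge2$. There is an interval of periods in which every $w_j(\lambda)$ lies in $\mathbb Z$ or in $\lambda+\mathbb Z$, and at least $q$ of them lie in $\mathbb Z$. With direct withdrawal, all of them lie in $\mathbb Z$.*

**Proof.** (a) For $\lambda<\lambda'$, decompose $x(\lambda')-x(\lambda)$ conformally into cycles and simple paths from node 0 to towns. Such a cycle could be added to $x(\lambda)$ and subtracted from $x(\lambda')$, so its cost would be zero. Hence there are only paths. None of them returns to node 0, so none decreases any $w_j$.

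(b) By Property 1, some component $T$ avoids node 0 and has $d(T)\ne0$. Here $d(T)$ is the number of towns in $T$, and it is a multiple of $q$. Since $T$ meets at least two periods, the periods that it meets form an interval, and $T$ contains the reservoir of each.

Let $j$ be one of these periods. All arcs of $S$ between $T$ and $N-T$ have integer flow, and no storage arc touches $N_j-T$. Mass balance over $N_j-T$ now shows that $w_j(\lambda)\in\mathbb Z$ if $t_j\in T$, and that $w_j(\lambda)\in\lambda+\mathbb Z$ otherwise. ♦

### 4.2 A Covering Lemma

The next lemma is the main step. Suppose that the additional water bought between two values of $\lambda$ comes in lumps. Then one of the two storage profiles must oscillate on a time scale determined by the distance between the values. A reservoir of capacity $V$ can accommodate oscillation on only a limited number of scales.

**Lemma 5.** *Let $J$ be a set of $L$ consecutive periods, let $0<\eta,\rho\le1$, and let $E$ be a set of feasible values of $\lambda$ in an interval of length one. Suppose that, whenever $\lambda,\lambda'\in E$ and $0<\delta=\lambda'-\lambda\le\eta/4$, the increments $y_j=w_j(\lambda')-w_j(\lambda)$ satisfy the following conditions:*

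*(i) for each $j\in J$, either $y_j\in\{0,\delta\}$ or $y_j\ge\eta$;*

*(ii) $y_j\ne\delta$ for at least $\rho L$ periods $j\in J$.*

*Then $E$ can be partitioned into sets of diameter at most $3/(\rho L)$ whose number is at most*

$$\frac5\eta\Big(e+\frac{5e\log L}{\kappa}\Big)^{\kappa},\qquad\text{where }\kappa=\frac{400V}{\rho\eta}.\tag{4}$$

**Proof.** For an interval $I$ of integers, let $o(I,\lambda)$ be the maximum minus the minimum of $s_j(\lambda)$ over $j\in I\cap J$. Take it to be zero if $I\cap J$ is empty. Put

$$M_i(\lambda)=\frac1L\sum_{|I|=5^i}o(I,\lambda),$$

where the sum is over all intervals of $5^i$ integers.

Let $h$ be the least nonnegative integer with $5^h>\rho L/12$. Then $5^h\le L$, so fewer than $2L$ intervals of length $5^h$ meet $J$. Enlarging an interval cannot decrease $o$, and therefore

$$0\le M_0\le M_1\le\dots\le M_h\le2V .$$

Call a scale $i\in\{0,\dots,h-1\}$ *active* for $\lambda$ if $M_{i+1}(\lambda)-M_i(\lambda)\ge\rho\eta/200$. Each $\lambda$ has at most $\kappa$ active scales.

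*Claim.* Let $i<h$ and $\ell=5^i$. If $\lambda,\lambda'\in E$ and $\delta=\lambda'-\lambda$ satisfies $\eta/20<\ell\delta\le\eta/4$, then $i$ is active for $\lambda$ or for $\lambda'$.

To prove the claim, put $g(j)=s_j(\lambda')-s_j(\lambda)$. By (3), $g(j)-g(j-1)=y_j-\delta$. Take an interval $I\subseteq J$ of length $5\ell$, and split it into consecutive parts $I_1,\dots,I_5$ of length $\ell$. Put

$$\gamma_I=\delta\,\big|\{j\in I_3:y_j\ne\delta\}\big|\le\eta/4 .$$

There are two distinct parts $X$ and $Y$ such that

$$g(j')-g(j)\ge\gamma_I\quad\text{for all }j\in X,\ j'\in Y.\tag{5}$$

Indeed, suppose that some increment in $I_a$ is at least $\eta$, where $a\in\{2,3,4\}$. Take $X=I_{a-1}$ and $Y=I_{a+1}$. The difference in (5) is then at least $\eta-3\ell\delta\ge\eta/4$. Otherwise all increments in $I_2\cup I_3\cup I_4$ equal $0$ or $\delta$, and $X=I_4$, $Y=I_2$ satisfy (5).

Writing $s$ for the profile at $\lambda$, we obtain

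$$o(I,\lambda')\ge\max_Ys-\min_Xs+\gamma_I,\qquad o(I,\lambda)\ge\max_Xs-\min_Ys .$$

Put $\omega(I)=o(I,\lambda)+o(I,\lambda')$. Adding the two inequalities gives $\omega(I)\ge o(X,\lambda)+o(Y,\lambda)+\gamma_I$. Exchanging $\lambda$ with $\lambda'$ and $X$ with $Y$ preserves (5), so the same bound holds with $\lambda'$ in place of $\lambda$. Hence $2\omega(I)\ge\omega(X)+\omega(Y)+2\gamma_I$. For the other three parts we use $\omega(I)\ge\omega(I_a)$, and conclude that

$$\omega(I)\ge\frac15\sum_{a=1}^5\omega(I_a)+\frac25\gamma_I.\tag{6}$$

For intervals not contained in $J$, (6) holds with $\gamma_I=0$.

Apart from the first and last $3\ell$ periods of $J$, each period of $J$ lies in the middle part of exactly $\ell$ intervals $I\subseteq J$. Condition (ii) and $\ell\le\rho L/12$ therefore give

$$\sum_I\gamma_I\ge\delta\ell(\rho L-6\ell)\ge\rho\eta L/40 .$$

Summing (6) over all $I$ and dividing by $L$, we find that the values of $M_{i+1}-M_i$ at $\lambda$ and at $\lambda'$ add up to at least $\rho\eta/100$. This proves the claim.

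Now split $E$ into at most $5/\eta$ sets of diameter at most $\eta/4$. Split each of these into classes according to the set of active scales. Process each class for $i=0,\dots,h-1$, starting step $i$ with pieces of diameter at most $\eta/(4\cdot5^i)$. If $i$ is not active, the claim shows that each piece already has diameter at most $\eta/(4\cdot5^{i+1})$. If $i$ is active, we achieve this by cutting each piece into five.

The final diameter is at most $\eta/(4\cdot5^h)\le3/(\rho L)$. Each initial set yields at most

$$\sum_{\nu\le\kappa}\binom h\nu5^\nu\le\Big(1+\frac{5h}\kappa\Big)^\kappa\sum_\nu\frac{\kappa^\nu}{\nu!}\le\Big(e+\frac{5eh}\kappa\Big)^\kappa$$

pieces, and $h\le\log L$. ♦

### 4.3 The Upper Bound

We count the breakpoints between two consecutive integers. Put $L=\lceil K^{0.8}\rceil$, and divide the periods into consecutive blocks of length $L$, leaving fewer than $L$ periods at the end. Fix a constant $\varepsilon\in(0,1)$ with $(e+5e/\varepsilon)^\varepsilon\le2^{0.1}$.

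Only $O(K^{1.6})$ fractions in the interval have reduced denominator $q<4L$. Group the other breakpoints into $O(\log K)$ classes by the condition $2\rho K\le q<4\rho K$, for $\rho=\frac12,\frac14,\dots$. A set of diameter $D$ contains at most $16\rho^2K^2D+1$ members of a class. For each class put

$$\eta=\frac{400V}{\varepsilon\rho\log K}.$$

At most $32\rho^2K^2\eta+2$ members of the class lie within $\eta$ of an integer. Summed over all classes, this is $O(K^2V/\log K)$.

Consider any remaining member $\lambda$. Its existence implies $\eta<1/2$. The complete blocks inside the interval of Lemma 4(b) contain at least $q-2L\ge\rho K$ periods with $w_j(\lambda)\in\mathbb Z$. One of these blocks, say $J$, therefore contains at least $\rho L$ such periods. Assign $\lambda$ to $J$.

The set $E$ of members assigned to $J$ satisfies the hypotheses of Lemma 5. By Lemma 4, each increment $y_j$ is nonnegative and is congruent modulo 1 to $0$, $\delta$, $\lambda'$ or $-\lambda$. In the first two cases it equals $0$ or $\delta$, or is at least 1. In the last two cases it is at least $\eta$. This gives (i). If $w_j(\lambda)\in\mathbb Z$, only the first and third cases occur, so $y_j\ne\delta$. This gives (ii).

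Here $\kappa=\varepsilon\log K$ and $1/\eta\le\log K$, so (4) is $O(K^{0.1}\log K)$. The remaining members of the class thus number at most

$$\frac KL\cdot O(K^{0.1}\log K)\cdot\Big(\frac{48K^2}L+1\Big)=O(K^{1.5}\log K).$$

Altogether, each unit interval contains $O(K^2V/\log K)$ breakpoints.

### 4.4 The Lower Bound

Let $V\ge4$, $H=\lfloor V/2\rfloor$ and $K=2^k$. Let $\mu$ be the least power of two that is at least $\max\{2,\,2(k+1)/(H-1)\}$. Then $\mu=O(\log K)$, so $\mu$ divides $K$. Also $1/\mu=\Omega(\min\{1,V/\log K\})$.

Each period has just the two nodes $r_j$ and $t_j$. We use the purchase bundle, a *release arc* $(r_j,t_j)$ with range $[0,1]$ in each period, and a storage bundle of radius $H$ from each reservoir to the next. The reservoir $r_j$ has supply one when $\mu$ divides $j$, and node 0 has demand $K/\mu$. All other supplies are zero.

Adding one to the flow on every storage arc of negative index turns this into a reservoir network of capacity $2H\le V$, whose reservoir starts and ends half full. We keep the signed description.

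Let $\lambda=n+y$, where $n\in\{0,\dots,U-1\}$ and $1/\mu<y<2/\mu$. Put $\xi=1-1/(\mu y)$, so that $0<\xi<1/2$. The total purchase must be $K\lambda-K/\mu=Kn+yK\xi$, and no town can buy more than $\lambda$. Subject to these restrictions, the lexicographically largest purchase fills the first $Kn$ arcs. It then puts $y$ on each following arc until the total is reached.

Town $j$ thus buys $n+yv_j(\xi)$ and needs a release of $y(1-v_j(\xi))\in[0,1]$. Since $y(1-\xi)=1/\mu$, the signed storage after period $j$ is

$$\lfloor j/\mu\rfloor-j/\mu+yD_j(\xi).$$

By Property 3(b), its absolute value is at most $1+2(k+1)/\mu\le H$. Filling the storage bundles to these amounts gives a feasible flow. It is lexicographically largest when we list purchase arcs, release arcs and storage bundles in that order. We use the costs of Lemma 1(a).

Call town $j$ *served* if $v_j(\xi)=0$. At least $K/2$ towns are served. Choose a town $j_0$ that is not served and such that $v_j(\xi)\in\{0,1\}$ for all $j\ne j_0$. On one side of $j_0$ there are at least $K/4$ served towns.

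Suppose that $\lambda$ has denominator $q\le K/4$. Take an initial or final run of periods that avoids $j_0$ and contains exactly $q$ served towns. Let $W$ consist of these $q$ towns and all reservoirs in the run. The purchase arcs entering $W$ have integer flow, the release arcs leaving $W$ have flow zero, and only one storage bundle crosses the cut. By Lemma 1(b), $\lambda$ is a breakpoint.

Hence every $(K/4)$-fractional number in $U$ disjoint intervals of length $1/\mu$ is a breakpoint. Lemma 2 shows that there are $\Omega(K^2U/\mu)$ of them. Together with Section 4.3 and the general bound $K^2U$, this proves our second theorem.

**Theorem 2.** *A reservoir network with $K$ periods, capacity $V\ge1$ and $u_R\le U$ has $O(K^2U\min\{1,V/\log K\})$ breakpoints. For all large $K$, all $V\ge4$ and all $U\geq1$, this order is attained with two nodes in each period.*

## 5. DIRECT WITHDRAWAL PROBLEMS

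The last construction depends on the fact that a town cannot return water to the reservoir. This creates lumps of the small size $y$. With direct withdrawal all lumps are integers, and there can be far fewer breakpoints. Put

$$\Psi=\Big(1+\frac{\log K}V\Big)^V .$$

We use the fact that $(1+n/h)^h$ increases with both $n$ and $h$. In particular, $\Psi\ge1+\log K$.

### 5.1 The Upper Bound

If $V\ge\log K$, then $\Psi\ge K$, and there are at most $KU\Psi$ breakpoints. Assume therefore that $V<\log K$, and consider the breakpoints strictly between two consecutive integers.

For a breakpoint $\lambda$ with reduced denominator $q$, let $L$ be the power of two with $2L-1\le q<4L-1$. The interval of Lemma 4(b) contains a block $J=\{aL+1,\dots,(a+1)L\}$. Assign $\lambda$ to $J$.

For two breakpoints assigned to the same block, all increments $y_j$ with $j\in J$ are nonnegative integers. Lemma 5 therefore applies with $\eta=\rho=1$. Since $e\le(1+(\log K)/V)^2$, it gives at most $5\Psi^{1200}$ sets of diameter at most $3/L$. Each contains at most $49L$ fractions with denominator below $4L$.

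There are at most $K/L$ blocks for each $L$, and at most $1+\log K\le\Psi$ values of $L$. Hence the whole curve has $O(KU\Psi^{1201})$ breakpoints. We have not tried to optimize the exponent.

### 5.2 The Lower Bound

Let $V\ge14$ and $H=\lfloor V/2\rfloor$. Let $K'=2^k$ be the largest power of two not exceeding $K$. Use the purchase bundle on $K'$ towns, with $r_j=t_j$ and zero supplies. Join consecutive towns by storage bundles of radius $\max\{H,k+1\}$, with signed storage understood as in Section 4.4.

By Property 3(b), we may fill the purchase bundle to $K'\lambda$ and the $j$th storage bundle to $D_j(\lambda)$. With the purchase bundle listed first, this flow is lexicographically largest, so Lemma 1(a) applies. Let $\lambda\in(0,U)$ have denominator $q\le K'/2$. Either the first $q$ towns or the last $q$ towns receive no noninteger purchase. By Lemma 1(b), $\lambda$ is a breakpoint.

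Now reduce the radius of every storage bundle to $H$. The curve is unchanged on each open interval where $|D_j|\le H$ for all $j$. Put $h=H-6$ and $n=k-5$. By Property 3(b), one such interval is

$$\big(32a/K',\ 32(a+1)/K'\big)$$

whenever $0\le a<2^nU$ and $a\bmod2^n$ has at most $h$ binary digits equal to one. By Lemma 2, each of these intervals contains at least $K'/4$ breakpoints. The total is at least

$$\frac{KU}8\sum_{\nu\le h}\binom n\nu .$$

The sum is at least $(1+n/h)^{h/2}$. For $h\le n$, this holds because the sum is at least each of $2^h$ and $(n/h)^h$. For $h>n$, the sum equals $2^n\ge e^{n/2}$. Finally, $h\ge V/15$ and $n\ge(\log K)/15$, so the sum is at least $\Psi^{1/30}$. This completes the proof of our last theorem.

**Theorem 3.** *A reservoir network with direct withdrawal, $K$ periods, capacity $V\ge1$ and $u_R\le U$ has $O(KU\Psi^{1201})$ breakpoints, where $\Psi=(1+(\log K)/V)^V$. For all large $K$, all $V\ge14$ and all $U\geq1$, some such network has at least $KU\Psi^{1/30}/8$. In particular, the worst case is $K^{1+o(1)}U$ if and only if $V=o(\log K)$.*

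With generic costs, the optimal flow is affine between consecutive breakpoints. The combinatorial parametric algorithm of Ahuja et al. then uses one iteration for each linear piece. In that case Theorems 2 and 3 also bound its number of iterations.
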